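\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Divergence of dynamical heterogeneity at the clustering transition of the diluted $p$-spin model and of random $K$-satisfiability with large $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The four-point susceptibility $\chi_4(\tau)$ is $N$ times the variance of the overlap between two configurations that lie a time $\tau$ apart on an equilibrium trajectory. On the basis of simulations of random $K$-SAT, Zhou and Wang suggested that its peak diverges at the clustering threshold $\alpha_d$. We prove this divergence for single-spin Glauber dynamics on a typical fixed instance in two cases: random $K$-SAT at zero temperature with $K$ sufficiently large, and the diluted $p$-spin model for every $p\ge3$ and every positive temperature. For the $p$-spin model we also prove that the time scale of the peak diverges. For small $K\ge 3$ the $K$-SAT result is conditional on the replica-symmetric description of the model. The proof uses reversibility to bound $\chi_4$ from below by a sum of squared covariances. It then shows that Gibbs states are marginally stable at the reconstruction threshold, so that their spin-glass susceptibility is infinite. No rate of divergence is obtained.
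\end{abstract}

\section{Introduction}

Consider a spin glass or constraint satisfaction problem with $N$ variables and $M=\lfloor\alpha N\rfloor$ random constraints. According to the cavity method, its equilibrium measure splits into many Gibbs states at a clustering threshold $\alpha_d$. This threshold is the onset of reconstruction, the density from which distant spins of a typical configuration carry information about a given spin \cite{MM06,KMRSZ}. We use this characterization as the definition of $\alpha_d$.

Zhou and Wang \cite{ZW} asked how the coming transition shows itself at $\alpha<\alpha_d$, and in particular how it affects the equilibrium dynamics. They ran Glauber dynamics on the solutions of one random $K$-SAT formula $\Phi$ and recorded
\begin{equation}\label{eq:chi}
q(\tau)=\frac1N\sum_{i=1}^N\sigma_i(0)\sigma_i(\tau),
\qquad
\chi_{4,N}(\tau)=N\Var\bigl(q(\tau)\mid\Phi\bigr).
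\end{equation}
A large value of $\chi_{4,N}$ means that many spins relax together, which is called dynamical heterogeneity. They found a peak in $\tau$ that grows and moves to later times as $\alpha$ increases. They suggested that its height and its position both diverge at $\alpha_d$.

The same divergence is a basic prediction of the mean-field theory of glasses \cite{KT,FP,DFGP,BB,FPRR}. For the diluted $p$-spin model it was studied heuristically in \cite{MSa}. We know of no proof in any of these models. The rigorous bounds of \cite{BKMP,MSb} relate reconstruction to the relaxation time, but do not address the variance of $q(\tau)$. The lower bound on $\chi_4$ of Berthier \emph{et al} \cite{Berthier} rests on the fluctuations of a conserved energy or density, which Glauber dynamics on a fixed instance does not have. Recent work samples solutions of random $K$-SAT up to $\alpha_d$ for large $K$ \cite{GSZ,WYYZb}. It concerns fixed densities below the threshold, whereas our question is what happens as the threshold is approached.

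We use the continuous-time form of the dynamics of \cite{ZW}. The process starts in equilibrium, and each spin is resampled at rate one from its conditional law given the others. The variance in \eqref{eq:chi} is over the initial state and the updates, with the instance held fixed. To describe typical instances we put
\[
\chi_4(\tau,\alpha)=\sup\bigl\{c:\ \PP(\chi_{4,N}(\tau)\ge c)\to1\text{ as }N\to\infty\bigr\}.
\]

\begin{theorem}\label{thm:main}
Consider either
\begin{enumerate}
\item[(i)] the diluted $p$-spin model with $p\ge3$ at an inverse temperature $0<\beta<\infty$, or
\item[(ii)] the uniform measure on the solutions of random $K$-SAT, with $K$ sufficiently large.
\end{enumerate}
Then $0<\alpha_d<\infty$ and
\begin{equation}\label{eq:main}
\lim_{\tau\to\infty}\ \liminf_{\alpha\uparrow\alpha_d}\ \chi_4(\tau,\alpha)=\infty .
\end{equation}
In particular the peak value $\sup_\tau\chi_4(\tau,\alpha)$ tends to infinity as $\alpha\uparrow\alpha_d$.

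In case (i), $\chi_4(\tau,\alpha)$ is bounded on $\{\tau\le\tau_0,\ \alpha<\alpha_d\}$ for every finite $\tau_0$. Hence any times $\tau(\alpha)$ with $\chi_4(\tau(\alpha),\alpha)\to\infty$ also tend to infinity.
\end{theorem}

Part (ii) uses two recent results on the statics of random $K$-SAT \cite{HLY,WYYZa}, which are stated in section~\ref{sec:largeK}. Theorem~\ref{thm:general} below gives \eqref{eq:main} for every $K\ge3$, under the assumption that a continuous branch of replica-symmetric solutions describes the model up to $\alpha_d$.

In the physics literature the divergence is attributed to the marginal stability of the states that appear at the transition \cite{KT,FP,DFGP}. Our proof makes both halves of this explanation rigorous. First, conditioning on the midpoint of the trajectory bounds $\chi_4$ from below by a sum of \emph{nonnegative} local terms. At long times these terms converge to those of the spin-glass susceptibility inside a state. Second, that susceptibility is infinite at $\alpha_d$. Otherwise a condition checked at finite depth would show that reconstruction neither appears nor disappears near $\alpha_d$. This step is in the spirit of the finite-size criteria for ferromagnets \cite{Simon}, and it needs no knowledge of the value of $\alpha_d$.

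Section~\ref{sec:general} develops the argument common to both models. Section~\ref{sec:pspin} treats the $p$-spin model. Section~\ref{sec:ksat} treats $K$-SAT, where frozen variables require an additional argument. Section~\ref{sec:outlook} lists what remains open. Technical facts about the dynamics are proved in the appendix.

\section{Overlap fluctuations and marginal stability}\label{sec:general}

\subsection{The models and their replica-symmetric description}

Fix $K\ge3$ and a permutation-symmetric function $\psi:\{\pm1\}^K\to[0,1]$. Each of the $M$ clauses $a$ independently chooses a uniform $K$-set $\partial a$ of variables and uniform signs $J_a^i$, $i\in\partial a$. The Gibbs measure is
\[
\mu(\sigma)\propto\prod_a\psi_a(\sigma),\qquad \psi_a(\sigma)=\psi\bigl((J_a^i\sigma_i)_{i\in\partial a}\bigr),
\]
and $\langle\cdot\rangle$ is its expectation. Throughout, $\psi$ is of one of two kinds.
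\begin{itemize}
\item \emph{Soft constraints:} $\psi>0$. The $p$-spin model has $K=p$ and $\psi(s)\propto1+\theta s_1\cdots s_K$, where $\theta=\tanh\beta$.
\item \emph{$K$-SAT:} $\psi(-1,\dots,-1)=0$, and $\psi=1$ otherwise. For an unsatisfiable formula we set all Gibbs averages and $\chi_{4,N}$ equal to zero.
\end{itemize}

Let $T$ be the random tree with root $o$ in which every variable has a Poisson($K\alpha$) number of child clauses, every clause has $K-1$ child variables, and all signs are uniform. We write $|v|$ for the generation of a variable and $T_v$ for its subtree. Generation $\ell$ has mean size $\lambda^\ell$, where
\[
\lambda=K(K-1)\alpha .
\]
The belief-propagation equation for probability vectors $\eta_v$ on $\{\pm1\}$ is
\begin{equation}\label{eq:bp}
\eta_v(s)\propto\prod_{a\text{ child of }v}\ \sum_{(s_j)}\psi_a\bigl(s,(s_j)\bigr)\prod_{j\text{ child of }a}\eta_j(s_j).
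\end{equation}
A \emph{replica-symmetric (RS) solution} is a pair $(\alpha,\pi)$, where $\alpha>0$ and $\pi$ is a law on strictly positive probability vectors that is reproduced by \eqref{eq:bp} with independent inputs. The random signs make $\pi$ invariant under spin flip. Convergence of RS solutions means convergence of $\alpha$ and weak convergence of $\pi$.

An RS solution defines an \emph{environment} $\omega=(T,(\eta_v))$ that satisfies \eqref{eq:bp} everywhere. Given the first $r$ generations of $T$, the environments of the subtrees rooted in generation $r$ are independent copies of $\omega$. Let $\mu_\omega$ be the law of the spins on $T$ whose marginal on generations $0,\dots,r$ is proportional to $\prod_a\psi_a\prod_{|v|=r}\eta_v(\sigma_v)$. Let $\mu_v$ be the corresponding law for $T_v$.

In a finite instance, two variables are adjacent if they share a clause. The ball of radius $R$ around $i$ consists of the clauses that contain a variable at distance less than $R$ from $i$, together with their variables, signs and spins. We say that the instance \emph{converges locally} to $(\alpha,\pi)$ if, for every bounded function $F$ of a ball of fixed radius,
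\begin{equation}\label{eq:local}
\frac1N\sum_i\langle F(\Phi,\sigma,i)\rangle\longrightarrow\E F(T,\sigma,o)\quad\text{in probability}.
\end{equation}

Let $\F_r$ be generated by the spins in generations $r,r+1,\dots$, and let $\F_\infty=\bigcap_r\F_r$. Put
\[
X^r=\mu_\omega(\sigma_o\in\cdot\mid\F_r)\quad(0\le r\le\infty),\qquad X^*=\eta=\eta_o .
\]
Given $\omega$, this is a reverse martingale along $0<1<\dots<\infty<*$. Define $X_v^r$ in the same way from $\mu_v$, counting generations from $v$. The RS solution \emph{reconstructs} if $\PP(X^\infty\ne\eta)>0$. It is \emph{critical} if it is a limit of RS solutions that reconstruct and also a limit of RS solutions that do not. Constant sequences are allowed.

Conditioning on $\F_\infty$ selects a pure Gibbs state. The spin-glass susceptibility inside this state is $\sum_\ell G_\ell$, where
\[
G_\ell=\E\sum_{|v|=\ell}\Cov_{\mu_\omega}(\sigma_o,\sigma_v\mid\F_\infty)^2 .
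\]

\begin{theorem}[Marginal stability]\label{thm:marginal}
Let $K\ge3$, with soft constraints or $K$-SAT. At every critical RS solution, $\limsup_{\ell}G_\ell>0$, and hence $\sum_\ell G_\ell=\infty$. For soft constraints, $\inf_\ell G_\ell>0$.
\end{theorem}

\begin{theorem}\label{thm:general}
Let $K\ge3$, with soft constraints or $K$-SAT. Let $(\alpha,\pi_\alpha)$ be a continuous family of RS solutions on an open interval. Suppose that the infimum $\alpha_d$ of the densities at which it reconstructs lies in this interval. Suppose also that the instance converges locally to $(\alpha,\pi_\alpha)$ for each $\alpha<\alpha_d$ in the interval. Then \eqref{eq:main} holds.
\end{theorem}

\subsection{A lower bound from reversibility}

Let $P_t$ be the semigroup of the dynamics on a finite instance. For a starting configuration $\sigma$, put
\[
m_i=P_t\sigma_i,\qquad C_t(i,j)=P_t(\sigma_i\sigma_j)-m_im_j .
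\]
By reversibility, $\sigma(0)$ and $\sigma(2t)$ are independent given $\sigma(t)$, and both have law $P_t(\sigma(t),\cdot)$. Therefore
\[
\Var\bigl(Nq(2t)\mid\sigma(t)\bigr)
=\sum_{i,j}\Bigl[(C_t(i,j)+m_im_j)^2-m_i^2m_j^2\Bigr]
=\sum_{i,j}C_t(i,j)^2+2\,m^{\mathsf T}C_t\,m .
\]
The last term is nonnegative, because $C_t$ is a covariance matrix. Averaging over $\sigma(t)$ gives
\begin{equation}\label{eq:midpoint}
\chi_{4,N}(2t)\ \ge\ \frac1N\sum_{i,j}\bigl\langle C_t(i,j)^2\bigr\rangle .
\end{equation}
We may now discard all distant pairs $i,j$ and pass to the tree. The result is the following proposition, which is proved in the appendix.

\begin{proposition}\label{prop:dyn}
For each RS solution there are numbers $G_\ell(t)\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] If the instance converges locally to $(\alpha,\pi)$, then $\chi_4(2t,\alpha)\ge\sum_\ell G_\ell(t)$.
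\item[(b)] For fixed $\ell$ and $t$, $G_\ell(t)$ is continuous in $(\alpha,\pi)$.
\item[(c)] For a fixed RS solution, $G_\ell(t)\to G_\ell$ as $t\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By (a) and (b), $\liminf_{\alpha\uparrow\alpha_d}\chi_4(2t,\alpha)\ge\sum_{\ell\le D}G_\ell(t)$ for every $D$, with the right side evaluated at $(\alpha_d,\pi_{\alpha_d})$. This RS solution is critical. Let $t\to\infty$, then $D\to\infty$, and apply (c) and Theorem~\ref{thm:marginal}.
\end{proof}

The rest of this section proves Theorem~\ref{thm:marginal}, apart from one lemma about $K$-SAT that is proved in section~\ref{sec:chains}.

\subsection{Transfer matrices along a path}

We write $|Y|$ for the sum of the entries of a nonnegative vector or matrix, and we read $0/0$ as $0$.

We first record the standard reweighting of the cavity method \cite{MM06}. Let $U$ be a finite set of variables with disjoint subtrees, such that only finitely many clauses lie outside these subtrees. Then $\mu_\omega$ is proportional to $\bigotimes_{u\in U}\mu_u$ times the weights of the outside clauses. Choose an index $r(u)$ for each $u\in U$, observe the corresponding $\sigma$-field in $T_u$, and put $X_u=X_u^{r(u)}$. The index $*$ means that nothing is observed. Let $Z(X)$ be the vector, indexed by the root spin, of partition functions of the outside clauses with weights $X_u(\sigma_u)$ on $U$. Bayes' rule gives:
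\begin{quote}
\textbf{(R)} The law of the observations under $\mu_\omega$ has density $|Z(X)|/|Z(\eta)|$ with respect to their law under $\bigotimes_u\mu_u$. Given the observations, the spins of the outside clauses have law proportional to $\prod_a\psi_a\prod_uX_u(\sigma_u)$.
\end{quote}
If all the indices are $\infty$, martingale convergence shows that this conditional law is also the law given $\F_\infty$.

Consider a path $o=v_0,a_1,v_1,\dots,a_\ell,v_\ell$. By the Mecke formula for Poisson processes, the expectation of a sum over such paths is $\lambda^\ell$ times an expectation for one marked path. On the marked path each $v_k$ has an independent Poisson($K\alpha$) number of further child clauses, which we call \emph{side clauses}. The \emph{off-path variables} are the children of the side clauses and the other $K-2$ variables of each $a_k$. They carry independent environments. In expectations for the marked path, their spins are sampled independently from the laws $\mu_u$, and $X_u=X_u^\infty$ unless we say otherwise.

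Let $A_k(s,s')$ be the mean of $\psi_{a_k}$ when $(\sigma_{v_{k-1}},\sigma_{v_k})=(s,s')$ and the other spins have independent laws $X_u$. Let $S_k$ be the diagonal matrix whose entry at $s$ is the product of the corresponding means over the side clauses of $v_k$. All these matrices are independent. Put
\[
W_\ell=A_1S_1A_2\cdots S_{\ell-1}A_\ell,\qquad V_\ell=S_0W_\ell S_\ell,\qquad V_0=S_0 .
\]
A bar means that each $X_u$ is replaced by $\eta_u$. By multilinearity, this is the conditional mean given the environment. Since $K\ge3$, all entries of $\bar A_k$ are positive, and so are the diagonal entries of $\bar S_k$.

Two spins with joint law $V/|V|$ have covariance $4\det V/|V|^2$. Thus (R) gives
\begin{equation}\label{eq:G}
G_\ell=16\,\lambda^\ell\,\E\,\frac{(\det V_\ell)^2}{|V_\ell|^3\,|\bar V_\ell|}.
\end{equation}

We measure information with the Bhattacharyya function $\varphi(x)=\sqrt{x_+x_-}$, familiar from coding theory \cite{RU}. For a nonnegative matrix $Y=\left(\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right)$ define
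\[
g(Y)=\sqrt{ae}+\sqrt{bc},\qquad f(Y)=\frac{(\det Y)^2}{g(Y)^3}.
\]

\begin{lemma}\label{lem:matrix}
The function $g$ is concave, $f$ is continuous, and $f\le g$. Moreover:
\begin{enumerate}
\item[(a)] $\varphi(Yx)\ge g(Y)\varphi(x)$ for all $x\ge0$;
\item[(b)] $g(YY')\ge g(Y)g(Y')$ and $f(YY')\le f(Y)f(Y')$;
\item[(c)] $x\mapsto f(Y)\varphi(x)-\varphi(Yx)$ is concave on probability vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
A geometric mean is concave, and $|\det Y|\le g(Y)^2$. This gives the first sentence. With $z=x_+/x_-$ we have
\[
\varphi(Yx)^2/\varphi(x)^2=acz+be/z+ae+bc,
\]
whose infimum over $z>0$ is $g(Y)^2$. This gives (a) and the first half of (b). The second half follows because determinants multiply.

If $\det Y=0$, then $\varphi(Yx)$ is linear in $x$ and (c) is clear. Otherwise, along $x=(t,1-t)$,
\[
-\frac{d^2}{dt^2}\varphi(Yx)=\frac{(\det Y)^2}{4\varphi(Yx)^3}\le\frac{f(Y)}{4\varphi(x)^3}=-f(Y)\frac{d^2}{dt^2}\varphi(x).\qedhere
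\]
\end{proof}

For a product $Y$ of consecutive path matrices, define the weight $w(Y)=f(Y)/g(\bar Y)$. Lemma~\ref{lem:matrix} and Jensen's inequality give
\begin{equation}\label{eq:w}
w(YY')\le w(Y)\,w(Y'),\qquad \E[w(Y)\mid\omega]\le1 .
\end{equation}
The total weight of the paths of length $\ell$ is
\[
\kappa_\ell=\lambda^\ell\,\E\,w(W_\ell).
\]

\subsection{A finite-depth criterion for stability}

Put $B_r=\E[\varphi(X^r)/\varphi(\eta)]$. By concavity $B_r$ is nondecreasing in $r$, with $B_*=1$. By martingale convergence $B_r\to B_\infty$. Since $\varphi''\le-2$ along probability vectors and $\varphi\le1$,
\begin{equation}\label{eq:L2}
\E\bigl(X^r_+-X^{r'}_+\bigr)^2\le B_{r'}-B_r\qquad(r\le r').
\end{equation}
In particular, the solution reconstructs if and only if $B_\infty<1$.

The next lemma bounds the loss of information at the root by the loss in generation $\ell$. Adding an integer to $\infty$ or $*$ leaves it unchanged.

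\begin{lemma}\label{lem:loss}
Let $r$ be finite and $r'=r+1$, or let $(r,r')=(\infty,*)$. Then
\[
B_{r'+\ell}-B_{r+\ell}\le\lambda^\ell\,\E\,w(\widetilde W_\ell)\,(B_{r'}-B_r).
\]
Here $\widetilde W_\ell$ is the path matrix in which each off-path variable $u$ carries $X_u^{r+\ell-|u|}$ or $X_u^{r'+\ell-|u|}$. The choice between the two is independent of the subtrees of the off-path variables.
\end{lemma}

\begin{proof}
Apply (R) with $U$ equal to generation $\ell$. The law of the root given the observations is $Z(X)/|Z(X)|$, and $\varphi$ is homogeneous of degree one. The normalization therefore cancels the density, and
\[
B_{r+\ell}=\E\,\frac{\varphi\bigl(Z((X_v^r)_{|v|=\ell})\bigr)}{\varphi(Z(\eta))},
\]
where the subtrees in generation $\ell$ are sampled independently. The same holds for $r'$.

Order siblings at random. Replace $X_v^r$ by $X_v^{r'}$ for one variable $v$ at a time, in lexicographic order. When the turn of $v$ comes, each subtree hanging from the path to $v$ has been replaced either entirely or not at all. Hence
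\[
Z(X)=c\,Y X_v,\qquad Z(\eta)=\bar c\,\bar Y\eta_v,\qquad Y=\widetilde S_0\widetilde W_\ell,
\]
where $c$ is the product of the partition functions of the hanging subtrees down to generation $\ell$. By (R) applied to each of them, $c/\bar c$ is exactly the density that makes them independent samples of their own laws $\mu_u$.

Given $\omega$, the replacement at $v$ therefore changes the expectation by
\[
\frac{\E[\varphi(YX_v^{r'})-\varphi(YX_v^{r})\mid\omega]}{\varphi(\bar Y\eta_v)}
\le\E[w(Y)\mid\omega]\;\frac{\E[\varphi(X_v^{r'})-\varphi(X_v^r)\mid\omega]}{\varphi(\eta_v)} .
\]
For the numerator we used Lemma~\ref{lem:matrix}(c), since $X_v^{r'}$ is a conditional mean of $X_v^r$ and both are independent of $Y$. For the denominator we used Lemma~\ref{lem:matrix}(a). By \eqref{eq:w} the factor $\widetilde S_0$ can be dropped from $w(Y)$. The last fraction depends only on the environment of $T_v$, and its mean is $B_{r'}-B_r$. Summing over $v$ proves the lemma.
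\end{proof}

\begin{proposition}\label{prop:kappa}
At a critical RS solution, $\kappa_\ell\ge1$ for every $\ell\ge1$.
\end{proposition}

\begin{proof}
Suppose that $\kappa_\ell<\kappa<1$ at $(\alpha,\pi)$. Let $\nu$ be the law of $(\eta_+,X^\infty_+)$ at this solution. We compare laws on $[0,1]^2$ in the $L^1$ Wasserstein distance.

For all small enough $\delta>0$ the following holds. Suppose that the density is changed by at most $\delta$. Suppose also that the off-path pairs $(\eta_u,X_u)$ are independent, have laws within $3\delta$ of $\nu$, and satisfy $\eta_u>0$ and $\E[X_u\mid\eta_u]=\eta_u$. Then
\begin{equation}\label{eq:robust}
\lambda^\ell\,\E\,w(W_\ell)\le\kappa .
\end{equation}
Indeed, for fixed numbers of side clauses and fixed signs, $w$ is a continuous function of finitely many pairs. It is bounded as long as the $\eta_u$ stay away from the boundary. By \eqref{eq:w}, paths with many side clauses, or with some $\eta_u$ near the boundary, contribute at most their probability to $\E w$. Thus $\E w$ is continuous in the laws of the pairs and in the density.

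Now let $(\alpha_n,\pi_n)\to(\alpha,\pi)$ be any sequence of RS solutions, and mark its quantities by a superscript $n$. For each finite $r$, the law of $(\eta,X^r)$ converges and $B_r^n\to B_r$. This is because, on a fixed tree of depth $r$, the relevant conditional means are bounded continuous functions of the vectors $\eta_v$ with $|v|=r$.

Choose $R$ with $B_\infty-B_R<(1-\kappa)\delta^2$. For all large $n$ we then have $B^n_{R+\ell}-B^n_R<(1-\kappa)\delta^2$. By \eqref{eq:L2}, we may also assume that the law of $(\eta,X^R)$ at the $n$th solution is within $2\delta$ of $\nu$. We claim that
\begin{equation}\label{eq:trap}
B^n_r-B^n_R\le\delta^2\qquad\text{for all finite }r\ge R .
\end{equation}
This is clear for $r\le R+\ell$. Suppose it holds for some $r\ge R+\ell$. By \eqref{eq:L2}, the law of $(\eta,X^s)$ is within $3\delta$ of $\nu$ for all $s\in[R,r]$. For the pair $(s,s+1)$, Lemma~\ref{lem:loss} uses off-path indices in $[s,s+\ell]$ only. So \eqref{eq:robust} applies whenever $R\le s\le r-\ell$. Summing over these $s$ gives
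\[
B^n_{r+1}-B^n_{R+\ell}\le\kappa\,(B^n_{r+1-\ell}-B^n_R)\le\kappa\delta^2 .
\]
This proves \eqref{eq:trap} by induction. The bound extends to $r=\infty$, so the law of $(\eta,X^\infty)$ at the $n$th solution is within $3\delta$ of $\nu$.

Suppose first that $(\alpha,\pi)$ reconstructs. Take $\delta$ so small that $B_\infty+\delta^2<1$. Then $B^n_\infty\le B^n_R+\delta^2<1$ for all large $n$, so these solutions reconstruct.

Suppose next that it does not. Then $\nu$ is the law of $(\eta_+,\eta_+)$, so for large $n$ the law of $(\eta,X^*)$ is also within $3\delta$ of $\nu$. Lemma~\ref{lem:loss} for $(\infty,*)$ gives $1-B^n_\infty\le\kappa(1-B^n_\infty)$. Thus these solutions do not reconstruct.

In neither case is $(\alpha,\pi)$ critical.
\end{proof}

\subsection{From path weights to covariances}

To compare $\kappa_\ell$ with \eqref{eq:G} we need matrices whose entries are comparable. It is enough to have this at the two ends of the path. Call a block $W_n$ \emph{$\varepsilon$-flat} if every entry of $W_n$ is at least $\varepsilon|W_n|$ and every entry of $\bar W_n$ is at least $\varepsilon|\bar W_n|$. Put
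\[
h_n(\varepsilon)=\lambda^n\,\E\bigl[w(W_n);\ W_n\text{ is not }\varepsilon\text{-flat}\bigr].
\]
Since $\bar W_n$ is positive, dominated convergence shows that, as $\varepsilon\downarrow0$,
\[
h_n(\varepsilon)\ \longrightarrow\ h_n=\lambda^n\,\E\bigl[w(W_n);\ W_n\text{ has a zero entry}\bigr].
\]

\begin{lemma}\label{lem:hard}
For $K$-SAT with $K\ge3$, at every RS solution, $h_n\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
Choose $n$ and $\varepsilon$ with $h_n(\varepsilon)\le1/4$. For $K$-SAT this is possible by Lemma~\ref{lem:hard}. For soft constraints take $n=1$ and $\varepsilon=\min\psi/4$, so that $h_n(\varepsilon)=0$.

Write $W_{\ell+2n}=PVP'$, where $P$ and $P'$ are copies of $W_n$, $V$ is a copy of $V_\ell$, and the three are independent. By \eqref{eq:w}, the paths on which $P$ is not flat contribute at most $h_n(\varepsilon)\kappa_{\ell+n}$ to $\kappa_{\ell+2n}$. The same holds for $P'$.

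If both blocks are flat, every entry of $PVP'$ is at least $\varepsilon^2|P||V||P'|$, and likewise with bars. Since $|\det P|\le|P|^2$,
\[
w(PVP')\le\varepsilon^{-8}\,\frac{|P|}{|\bar P|}\,\frac{|P'|}{|\bar P'|}\,\frac{(\det V)^2}{|V|^3|\bar V|}.
\]
The first two fractions have mean one. By \eqref{eq:G},
\begin{equation}\label{eq:rec}
\kappa_{\ell+2n}\le2h_n(\varepsilon)\,\kappa_{\ell+n}+\varepsilon^{-8}\lambda^{2n}G_\ell .
\end{equation}
If $G_\ell\to0$, then \eqref{eq:rec} forces $\kappa_\ell\to0$, contrary to Proposition~\ref{prop:kappa}. For soft constraints, \eqref{eq:rec} gives $G_\ell\ge\varepsilon^8\lambda^{-2}$ for every $\ell$.
\end{proof}

\section{The random $p$-body spin glass model}\label{sec:pspin}

In this section $K=p\ge3$. We write $J_a=\prod_{i\in\partial a}J_a^i$ and $\sigma_a=\prod_{i\in\partial a}\sigma_i$, so that clause $a$ has weight proportional to $1+\theta J_a\sigma_a$. We check the hypotheses of Theorem~\ref{thm:general} and then bound $\chi_4$ at bounded times.

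\subsection{The clustering threshold}

The point mass at $\eta=(\frac12,\frac12)$ is an RS solution for every $\alpha$. Let $\alpha_d$ be the infimum of the densities at which it reconstructs. The tree is finite when $\lambda<1$, so $\alpha_d>0$.

Let $m_1,\dots,m_{K-1}$ be independent copies of $X^r_+-X^r_-$. The first display in the proof of Lemma~\ref{lem:loss}, with $\ell=1$, gives
\[
B_{r+1}=\exp\Bigl[-K\alpha\,\E\Bigl(1-\sqrt{1-\theta^2m_1^2\cdots m_{K-1}^2}\Bigr)\Bigr]
\le\exp\bigl[-\tfrac12K\alpha\theta^2(1-B_r)^{K-1}\bigr].
\]
Here we used $B_r=\E\sqrt{1-m_1^2}\ge1-\E m_1^2$. Since $B_0=0$, we get $B_r\le\frac12$ for all $r$ as soon as $K\alpha\theta^2\ge2^K\ln2$. Thus $\alpha_d<\infty$.

\subsection{Equivalence with the planted ensemble}

Under the planted law $\PP^*$, a configuration $\sigma$ is chosen uniformly. The clauses are then drawn independently, with density $1+\theta J_a\sigma_a$ relative to their original law. Given the instance, $\sigma$ has law $\mu$. Comparisons of this kind go back to \cite{ACO}; see \cite{CEJKK} for even $p$. We give a short proof of the version that we need.

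\begin{lemma}\label{lem:planted}
For $\alpha<\alpha_d$, the total variation distance between the laws of the instance under $\PP$ and $\PP^*$ tends to zero. The instance converges locally to the uniform RS solution.
\end{lemma}

\begin{proof}
Under $\PP^*$ the hypergraph has its original law, the spins are independent and uniform, and the signs are independent from clause to clause given the spins. The uniform RS solution has the same description on $T$. The usual first and second moment count of balls therefore gives \eqref{eq:local} under $\PP^*$. It remains to prove the first statement.

If $j$ is outside the ball of radius $R$ around $i$, then $|\langle\sigma_i\sigma_j\rangle|$ is at most the mean absolute value of the conditional magnetization of $i$ given the spins at distance at least $R$. Let $q$ be the overlap of $\sigma$ with a second sample from $\mu$. Then
\[
\limsup_N\E^*q^2\le\E|X_+^R-X_-^R| .
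\]
The right side tends to zero as $R\to\infty$, because $\alpha<\alpha_d$. Hence there is a sequence $\delta_N\to0$ with $\PP^*(|q|>\delta_N)\to0$.

The likelihood ratio of the instance is $L=2^{-N}\sum_{\sigma'}\prod_a(1+\theta J_a\sigma'_a)$. Let $L'$ be the part of this sum in which $\sigma'$ has overlap at most $\delta_N$ in absolute value with $\sigma$. We have just shown that $L'/L\to1$ in $\PP^*$-probability.

Take $N$ independent uniform signs. Let $x$ be their mean, and let $e_K$ be the mean of their products over $K$-sets. Comparing sampling with and without replacement gives $e_K=x^K+O(|x|/N+N^{-2})$. Since $K\ge3$,
\[
\E^*L'=\E\bigl[(1+\theta^2e_K)^M;\ |x|\le\delta_N\bigr]\le(1+o(1))\,\E e^{\alpha\delta_NNx^2}=1+o(1).
\]
Also $\E^*[1/L]=1$. For every $\varepsilon>0$ it follows that
\[
\E^*\bigl[L+1/L-2;\ L\le(1+\varepsilon)L'\bigr]\le\varepsilon+o(1).
\]
So $L\to1$ in $\PP^*$-probability, and the total variation distance $\E^*(1-1/L)_+$ tends to zero.
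\end{proof}

Theorem~\ref{thm:general} now gives \eqref{eq:main} for the $p$-spin model.

\subsection{Fluctuations at bounded times}

We show that the total variance of $Nq(\tau)$ under $\PP^*$ is at most $CN$, uniformly in $\tau\le\tau_0$ and $\alpha\le\alpha_d$. Then $\E^*\chi_{4,N}(\tau)\le C$, and Lemma~\ref{lem:planted} gives $\chi_4(\tau,\alpha)\le C$ for $\alpha<\alpha_d$.

The gauge-transformed spins $\sigma_i(0)\sigma_i(t)$ start from the all-plus state and follow Glauber dynamics with the couplings $J_a\sigma_a(0)$. Thus $Nq(\tau)$ is a function of $M$ independent clauses and of $N$ independent sequences of clock rings and update coins. By the Efron--Stein inequality, it suffices to bound the mean square change caused by resampling one of these inputs.

A disagreement between the two processes starts from at most $2K$ variables, which are independent of the remaining inputs. It spreads only along paths whose clocks ring in order during $[0,\tau]$. By taking shortcuts, we may assume that such a path has distinct variables and distinct clauses. The probability that one of length $\ell$ starts at a given variable is then at most $(\lambda\tau)^\ell/\ell!$.

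The number of variables within distance $\ell$ of a given one has fourth moment at most $C_1^{\ell+1}$. Indeed, until it has found $N/2$ variables, breadth-first search is dominated by a branching process with offspring $(K-1)\,\mathrm{Bin}(M,2K/N)$. Splitting according to the longest ordered path and using Cauchy--Schwarz, the number of variables reached from one starting point has second moment at most
\[
\sum_{\ell\ge0}\bigl(C_1^{\ell+1}(\lambda\tau)^\ell/\ell!\bigr)^{1/2}<\infty .
\]
This completes the proof of Theorem~\ref{thm:main}(i).

The divergence in this model cannot be seen in the static pair correlations on the tree. Without conditioning on $\F_\infty$, every $A_k$ has equal entries, so all covariances between distinct spins vanish. In particular, Theorem~\ref{thm:marginal} shows that reconstruction already holds at $\alpha=\alpha_d$.

\section{The random $K$-satisfiability problem}\label{sec:ksat}

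With hard constraints, a Gibbs state may contain frozen variables. These turn clauses into implications, and a long chain of implications can have a large weight $w$ but a small covariance. We first show that such chains cannot be the source of marginality, for any $K\ge3$. We then check the hypotheses of Theorem~\ref{thm:general} for large $K$.

\subsection{Chains of implications}\label{sec:chains}

This subsection proves Lemma~\ref{lem:hard}. Three entries of $A_k$ equal one. The entry at which both path literals are false equals $1-u_k$, where $u_k$ is the product over the other $K-2$ variables of the probability, under $X_u$, of a false literal.

Let $\Ch_n$ be the event that $u_1=\dots=u_n=1$ and that each of $v_1,\dots,v_{n-1}$ has opposite signs in its two path clauses. On $\Ch_n$ the path is a chain of implications, and $W_n$ has a zero entry.

Conversely, suppose that $\det W_n\ne0$ and that $\Ch_n$ fails. Then $S_1,\dots,S_{n-1}$ have positive diagonals. Either some clause has $u_k<1$, or some inner variable can satisfy both of its clauses. Let each inner variable to the left of this place satisfy the clause on its left, and each one to the right satisfy the clause on its right. This has positive weight for all values of the endpoints, so $W_n$ has no zero entry. Hence
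\[
h_n=\lambda^n\,\E[w(W_n);\ \Ch_n].
\]

On $\Ch_n$, call a value of $v_k$ \emph{forward} if it makes the literal in $a_{k+1}$ true and the literal in $a_k$ false. At the endpoints only one of these conditions applies. Let $x_k$ be the entry of $S_k$ at the forward value, and let $y_k$ be the other diagonal entry. A matrix with a zero entry has $f=|\det|^{1/2}$, so
\begin{equation}\label{eq:fchain}
f(W_n)=\prod_{k=1}^{n-1}\sqrt{x_ky_k}\qquad\text{on }\Ch_n .
\end{equation}
For $n\ge1$ define
\[
\Xi=\frac{\one_{\Ch_n}}{|\bar V_n|}\prod_{k=0}^nx_k\one\{y_k>0\},\qquad
\Xi'=\frac{\one_{\Ch_n}}{|\bar V_n|}\prod_{k=0}^ny_k\one\{x_k>0\},
\]
and put
\[
I_n=\lambda^n\,\E\,\Xi,\qquad H_n=\lambda^n\,\E\sqrt{\Xi\,\Xi'} .
\]
Reversing the path preserves its law and exchanges $\Xi$ with $\Xi'$. Thus $\E\,\Xi'=\E\,\Xi$. We may assume that $c_0=\frac12\PP(u_1=1)$ is positive, since otherwise $h_n=0$.

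\medskip\noindent\emph{Step 1: $I_n$ is bounded.}
Given a solution $\sigma$, call $v$ \emph{$r$-frozen} if every solution on $T_v$ that agrees with $\sigma$ from the $r$th generation of $T_v$ onwards also agrees with it at $v$. Call $v$ \emph{frozen} if it is $r$-frozen for all $r$. Almost surely, these properties say that $X_v^r$ and $X_v^\infty$, respectively, are point masses. A variable is $(r+1)$-frozen exactly when it is the only true literal of some child clause all of whose children are $r$-frozen.

Let $p_r$ be the probability that $o$ is $r$-frozen but not frozen. It is nonincreasing in $r$. It is also positive. With positive probability the tree ends at generation $r$, each earlier variable has one child clause, and it is the only true literal of that clause.

For a path of length $n$, let $x_k^{(r)},y_k^{(r)}$ be the side weights computed from the observation $\F_{r+n}$. Consider the event that
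\begin{itemize}
\item $\Ch_n$ holds;
\item $x_k^{(r)}>0$ and $y_k^{(r)}>0$ for $0\le k<n$;
\item $v_n$ is $r$-frozen at its forward value, but is not frozen.
\end{itemize}
On this event, backward induction shows that each $v_k$ is $(r+n-k)$-frozen but not frozen. Moreover, $a_{k+1}$ is the only clause that makes $v_k$ $(r+n-k)$-frozen, and $v_{k+1}$ is its only child that is not frozen. The events for different paths are therefore disjoint.

We compute their probabilities from (R), taking for $U$ the variable $v_n$ and the off-path variables outside $T_{v_n}$. On the event, only the all-forward assignment of the path has positive weight. The density is thus
\[
\frac{\prod_{k<n}x_k^{(r)}}{|\bar V_{n-1}\bar A_n\eta_{v_n}|}\ \ge\ \frac{\prod_{k<n}x_k^{(r)}}{|\bar V_{n-1}|}.
\]
Under the product law, the condition on $v_n$ has probability $p_r/2$. For $n\ge2$, the last clause extends $\Ch_{n-1}$ to $\Ch_n$ with probability $c_0$. Both are independent of the other factors. Hence
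\[
p_r\ \ge\ p_{r+n}\ \ge\ \frac{p_r}{2}\,c_0\,\lambda^n\,\E\Bigl[\frac{\one_{\Ch_{n-1}}}{|\bar V_{n-1}|}\prod_{k<n}x_k^{(r)}\one\{y_k^{(r)}>0\}\Bigr].
\]
Divide by $p_r$ and let $r\to\infty$. Since $x_k^{(r)}\to x_k$ and $y_k^{(r)}\to y_k$, Fatou's lemma gives $I_{n-1}\le2/(c_0\lambda)$.

\medskip\noindent\emph{Step 2: $H_n\le e^{-cn}I_n$ for some $c>0$.}
For a side clause $b$, let $U_b$ be the product over its children of the probability, under $X_u$, of a false literal. This clause contributes the factors $1-U_b$ and $\one\{U_b<1\}$ to the numerators of $\Xi$ and $\Xi'$, in one order or the other. Given the environment, the $U_b$ and $\one_{\Ch_n}$ are independent. Therefore
\[
\E[\sqrt{\Xi\Xi'}\mid\omega]=\sqrt{\E[\Xi\mid\omega]\,\E[\Xi'\mid\omega]}\ \prod_b\rho_b,
\qquad
\rho_b=\frac{\E[\sqrt{1-U_b}\mid\omega]}{\sqrt{\E[1-U_b\mid\omega]\,\PP(U_b<1\mid\omega)}}.
\]
By Cauchy--Schwarz, $\rho_b\le1$.

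Since $c_0>0$ and $\eta$ is strictly positive, with positive probability $X^\infty$ is not constant given $\omega$. Take a clause in which one child has such an environment and the other $K-2\ge1$ children are leaves. For it, $U_b\le\frac12$ and $U_b$ is not constant given $\omega$, so $\rho_b<1$. There are thus a number $\rho<1$ and a set of clause environments of probability $c_1>0$ on which $U_b\le\frac12$ and $\rho_b\le\rho$.

Let $\Lambda$ be the number of side clauses whose environment lies in this set. By Cauchy--Schwarz,
\[
\E\sqrt{\Xi\Xi'}\le\bigl(\E[\rho^{2\Lambda}\Xi]\bigr)^{1/2}(\E\,\Xi')^{1/2}.
\]
Adding one such clause multiplies the numerator of $\Xi$ by at least $\frac12$ and cannot increase $|\bar V_n|$. With $z_j=\E[\Xi;\Lambda=j]$, the Mecke formula therefore gives
\[
(j+1)z_{j+1}\ge\gamma z_j,\qquad\gamma=\tfrac12(n+1)K\alpha c_1 .
\]
So the law proportional to $(z_j)$ has a nondecreasing density with respect to Poisson($\gamma$), and dominates it stochastically. It follows that $\E[\rho^{2\Lambda}\Xi]\le e^{-\gamma(1-\rho^2)}\E\,\Xi$, which proves the step.

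\medskip\noindent\emph{Step 3: $h_n\to0$.}
Call a path clause \emph{stiff} if some entry of $\bar A_k$ is less than $\varepsilon$. Choose $\varepsilon>0$ so that $\lambda\,\PP(\text{stiff})\le\frac14$. By \eqref{eq:w}, the chains whose first or last clause is stiff contribute at most $\frac12h_{n-1}$ to $h_n$.

For the other chains, write $W_n=A_1VA_n$, where $V$ is a copy of $V_{n-2}$. Then $g(\bar W_n)\ge\varepsilon^2|\bar V|$. Together with \eqref{eq:fchain}, this gives
\[
h_n\le\tfrac12h_{n-1}+\lambda^2\varepsilon^{-2}H_{n-2}\qquad(n\ge3).
\]
By Steps 1 and 2, $H_n\to0$, and hence $h_n\to0$. This proves Lemma~\ref{lem:hard}.\hfill$\square$

\subsection{The replica-symmetric solution for large $K$}\label{sec:largeK}

The following contraction argument is standard; compare \cite{CMR,HLY}. We include it to obtain continuity in $\alpha$.

\begin{lemma}\label{lem:bp}
Let $K$ be large and $0<\alpha\le2^K$. Start \eqref{eq:bp} from uniform vectors in generation $r$, and let $\zeta_r$ be the resulting log-odds at the root. Then $\zeta_r$ converges in $L^2$. The limit defines an RS solution $(\alpha,\pi_\alpha)$ that is continuous in $\alpha$ and in which $\eta$ is a function of $T$.
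\end{lemma}

\begin{proof}
We have $\zeta_{r+1}=\sum_aJ_a^o\,\xi_a$ with $\xi_a=-\ln(1-\prod_jt_j)$. Here $t_j$ is the probability of a false literal at the child $j$ after $r$ iterations. The signs $J_a^o$ are independent of the $\xi_a$. The derivative of $\xi_a$ with respect to the log-odds of child $j$ has absolute value
\[
\frac{(1-t_j)\prod_it_i}{1-\prod_it_i}\le\prod_{i\ne j}t_i .
\]
Also $\E t_j=\frac12$, so $\E t_j^2\le\frac14+\frac1{16}\|\zeta_r\|_2^2$. Change the children one at a time. As long as $\|\zeta_r\|_2\le1$ and $\|\zeta_{r-1}\|_2\le1$, we get
\[
\|\zeta_{r+1}-\zeta_r\|_2^2\le K^3\alpha\,(5/16)^{K-2}\,\|\zeta_r-\zeta_{r-1}\|_2^2 .
\]
For large $K$ the prefactor is at most $\frac14$. Moreover $\zeta_0=0$ and $\|\zeta_1\|_2^2=K\alpha\ln^2(1-2^{1-K})\le\frac14$. By induction all the norms are at most one, and $\zeta_r$ converges in $L^2$ uniformly in $\alpha$. The limit is finite and satisfies \eqref{eq:bp}. The law of each $\zeta_r$ is continuous in $\alpha$, so the same is true of the limit.
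\end{proof}

We use two results, both valid for all sufficiently large $K$.
\begin{itemize}
\item He, Li and Yang \cite[Theorem 1.1(i)]{HLY}. Let $\alpha$ be below the condensation threshold, which is $2^K\ln2-\frac32\ln2+o_K(1)$. Then the \emph{expectation} of the left side of \eqref{eq:local} converges to the right side, for the free-boundary solution $\pi_\alpha$ of Lemma~\ref{lem:bp}. Moreover, the overlap of two independent solutions converges in mean square to $\E(\eta_+-\eta_-)^2$.
\item Wang, Yin, Yu and Zhang \cite[Theorem 1.2]{WYYZa}. Consider the mean absolute change in the marginal of a random variable when the spins at distance at least $r$ are revealed, with $N\to\infty$ and then $r\to\infty$. The infimum of the densities at which this change stays positive is $(1+o_K(1))\,2^K\ln K/K$.
\end{itemize}
By the first result, the mean square change in the magnetization converges to
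\[
\E(X^r_+-X^r_-)^2-\E(\eta_+-\eta_-)^2=4\,\E(X^r_+-\eta_+)^2 .
\]
The threshold in the second result is therefore the infimum $\alpha_d$ of the densities at which $(\alpha,\pi_\alpha)$ reconstructs. It is positive and lies below condensation.

It remains to improve convergence of expectations to convergence in probability when $\alpha<\alpha_d$. Let $F$ be a bounded function of a ball. Let $F_R$ be its conditional mean given the spins at distance at least $R$, for large $R$. This is again a function of a ball, and $\langle F_R\rangle=\langle F\rangle$.

On the tree, $X_v^\infty=\eta_v$ for all $v$, so (R) shows that $F_R\to\mu_\omega(F)$ in $L^1$. By Lemma~\ref{lem:bp} the limit is a function of $T$. We can thus make $\E|F_R-F'|$ arbitrarily small, where $F'$ is a bounded function of a ball that does not depend on the spins. Convergence of expectations gives
\[
\limsup_N\ \E\Bigl|\frac1N\sum_i\langle F(\Phi,\sigma,i)\rangle-\frac1N\sum_iF'(\Phi,i)\Bigr|\le\E|F_R-F'| .
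\]
The average of $F'$ converges in probability to $\E F'$, by the usual count of balls in a random formula. This proves \eqref{eq:local}.

All the hypotheses of Theorem~\ref{thm:general} now hold, and Theorem~\ref{thm:main}(ii) follows.

\section{Outlook}\label{sec:outlook}

We have shown that the overlap fluctuations of Glauber dynamics become arbitrarily large as $\alpha\uparrow\alpha_d$, for the $p$-spin model at positive temperature and for $K$-SAT with large $K$. The cause is static: the dynamics slightly below $\alpha_d$ already feels the marginal states that exist at $\alpha_d$. This gives one precise form of the link between configuration-space structure and dynamical heterogeneity that Zhou and Wang asked for.

For $K=3$ and $K=4$, the cases simulated in \cite{ZW}, our result is conditional. What is missing is a purely static statement, namely that a continuous branch of RS solutions passes through $\alpha_d$ and describes the formula below it. For $K$-SAT we have also not proved that the peak time diverges. That would follow from an upper bound on $\chi_4$ at bounded times, which we have only for the $p$-spin model.

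The proof takes limits in a fixed order and gives no rate of divergence, while mean-field theory predicts power laws \cite{FP,BB,FPRR}. We have also not shown that $\sup_\tau\chi_4(\tau,\alpha)$ is finite for each $\alpha<\alpha_d$. Both questions call for estimates on the dynamics that are uniform in time.

\appendix
\section{Glauber dynamics on the tree}

Here we prove Proposition~\ref{prop:dyn}. The identification of the long-time limit follows the $L^2$ theory of Holley and Stroock \cite{HS}.

\medskip\noindent\emph{Locality.}
Suppose that the ball of radius $R$ around a root is a tree, and let $n_R$ be the size of its last generation. Let $P_t^R$ be the dynamics in which only the variables at distance less than $R$ are updated. Write $C_t^R$ for its covariances. These are functions of the ball and its spins.

Couple this dynamics, through common clocks and coins, to any Glauber dynamics that updates a larger set. Fix $D<R$. For a disagreement to reach distance $D$ by time $t$, some variable of generation $R$ must have ancestors in generations $R-1,\dots,D$ whose clocks ring in this order. The probability of this is at most
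\[
e_R=\min\Bigl\{1,\ \frac{n_R\,t^{R-D}}{(R-D)!}\Bigr\}.
\]
For variables within distance $D$, the squared covariances of the two dynamics thus differ by at most $12e_R$.

On $T$ we have $\E n_R=\lambda^R$. Hence $e_R\to0$ almost surely, and also in $L^2$ uniformly for bounded $\alpha$. So $P_t^RF$ converges uniformly for every function $F$ of finitely many spins. Call the limit $P_tF$, let $C_t$ be its covariances, and define
\[
G_\ell(t)=\E\sum_{|v|=\ell}C_t(o,v)^2 .
\]

\medskip\noindent\emph{Proof of (a).}
Let $F$ equal $\sum_{|v|\le D}\bigl(C_t^R(o,v)^2-12e_R\bigr)_+$ if the ball of radius $R$ is a tree with at most $m$ variables, and let $F=0$ otherwise. This is a bounded function of the ball. By \eqref{eq:midpoint} and locality,
\[
\chi_{4,N}(2t)\ge\frac1N\sum_i\langle F(\Phi,\sigma,i)\rangle .
\]
Local convergence gives $\chi_4(2t,\alpha)\ge\E F$. Now let $m$, $R$ and $D$ tend to infinity, in this order.

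\medskip\noindent\emph{Proof of (b).}
The probability of each possible ball of radius $R$, with its spins, is continuous in $(\alpha,\pi)$. There are countably many balls, so their law is continuous in total variation. The size of generation $\ell$ has a locally bounded second moment. Hence $\E\sum_{|v|=\ell}C_t^R(o,v)^2$ is continuous. By locality, it converges to $G_\ell(t)$ uniformly for bounded $\alpha$.

\medskip\noindent\emph{Proof of (c).}
Fix $\omega$ and work in $L^2(\mu_\omega)$. Let $E_v$ be the conditional expectation given all spins except $\sigma_v$. Then
\[
P_t^R=\exp\Bigl[-t\sum_{|v|<R}(1-E_v)\Bigr].
\]
These operators are nonnegative self-adjoint contractions that decrease in $t$. Functions of finitely many spins are dense, so $P_t^R\to P_t$ strongly, and $P_t$ is a semigroup with the same properties. Consequently $P_t$ converges strongly as $t\to\infty$ to an orthogonal projection $\Pi$. We show that $\Pi$ is the conditional expectation given $\F_\infty$.

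An $\F_\infty$-measurable function is fixed by every $P_t^R$, and hence by $\Pi$. Conversely, the spectral theorem gives
\[
\|(1-E_v)P_t^RF\|^2\le\|F\|^2/t\qquad(|v|<R).
\]
Letting $R\to\infty$ and then $t\to\infty$ shows that $\Pi F$ is almost surely unchanged by every allowed spin flip.

Any two allowed configurations that differ on a finite nonempty set $Q$ are joined by allowed flips inside $Q$. For soft constraints this is clear. For $K$-SAT, suppose that no variable of $Q$ can be flipped in the first configuration. Then each $v\in Q$ is the only true literal of some clause, and these clauses are distinct. Each of them contains a second variable of $Q$, since the second configuration satisfies it. These $|Q|$ clauses and $|Q|$ variables span at least $2|Q|$ edges, which is impossible in a tree. So one variable of $Q$ can be flipped, and we continue by induction.

Thus $\Pi F$ is $\F_R$-measurable for every $R$, which identifies $\Pi$. It follows that $C_t(o,v)\to\Cov_{\mu_\omega}(\sigma_o,\sigma_v\mid\F_\infty)$ in $L^2(\mu_\omega)$. Dominated convergence gives $G_\ell(t)\to G_\ell$.\hfill$\square$

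\begin{thebibliography}{99}

\bibitem{MM06} M.~M\'ezard and A.~Montanari, Reconstruction on trees and spin glass transition, \emph{J. Stat. Phys.} \textbf{124} (2006) 1317.

\bibitem{KMRSZ} F.~Krzakala, A.~Montanari, F.~Ricci-Tersenghi, G.~Semerjian and L.~Zdeborov\'a, Gibbs states and the set of solutions of random constraint satisfaction problems, \emph{Proc. Natl. Acad. Sci. USA} \textbf{104} (2007) 10318.

\bibitem{ZW} H.~Zhou and C.~Wang, Ground-state configuration space heterogeneity of random finite-connectivity spin glasses and random constraint satisfaction problems, arXiv:1008.4227 (2010).

\bibitem{KT} T.~R.~Kirkpatrick and D.~Thirumalai, Comparison between dynamical theories and metastable states in regular and glassy mean-field spin models with underlying first-order-like phase transitions, \emph{Phys. Rev. A} \textbf{37} (1988) 4439.

\bibitem{FP} S.~Franz and G.~Parisi, On non-linear susceptibility in supercooled liquids, \emph{J. Phys.: Condens. Matter} \textbf{12} (2000) 6335.

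\bibitem{DFGP} C.~Donati, S.~Franz, S.~C.~Glotzer and G.~Parisi, Theory of non-linear susceptibility and correlation length in glasses and liquids, \emph{J. Non-Cryst. Solids} \textbf{307--310} (2002) 215.

\bibitem{BB} G.~Biroli and J.-P.~Bouchaud, Diverging length scale and upper critical dimension in the mode-coupling theory of the glass transition, \emph{Europhys. Lett.} \textbf{67} (2004) 21.

\bibitem{FPRR} S.~Franz, G.~Parisi, F.~Ricci-Tersenghi and T.~Rizzo, Field theory of fluctuations in glasses, \emph{Eur. Phys. J. E} \textbf{34} (2011) 102.

\bibitem{MSa} A.~Montanari and G.~Semerjian, On the dynamics of the glass transition on Bethe lattices, \emph{J. Stat. Phys.} \textbf{124} (2006) 103.

\bibitem{BKMP} N.~Berger, C.~Kenyon, E.~Mossel and Y.~Peres, Glauber dynamics on trees and hyperbolic graphs, \emph{Probab. Theory Relat. Fields} \textbf{131} (2005) 311.

\bibitem{MSb} A.~Montanari and G.~Semerjian, Rigorous inequalities between length and time scales in glassy systems, \emph{J. Stat. Phys.} \textbf{125} (2006) 23.

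\bibitem{Berthier} L.~Berthier \emph{et al}, Direct experimental evidence of a growing length scale accompanying the glass transition, \emph{Science} \textbf{310} (2005) 1797.

\bibitem{GSZ} A.~Galanis, D.~\v{S}tefankovi\v{c} and X.~Zhang, Sampling solutions of random $k$-SAT up to the reconstruction threshold, arXiv:2612.35227.

\bibitem{WYYZb} C.~Wang, Y.~Yin, Y.~Yu and Y.~Zhang, Single-site Glauber dynamics samples solutions of random $k$-SAT up to reconstruction, arXiv:2612.37672.

\bibitem{HLY} K.~He, Z.~Li and K.~Yang, Condensation and counting in random $k$-SAT, arXiv:2612.43793.

\bibitem{WYYZa} C.~Wang, Y.~Yin, Y.~Yu and Y.~Zhang, Single-variable connectivity in random $k$-SAT, arXiv:2611.05981.

\bibitem{Simon} B.~Simon, Correlation inequalities and the decay of correlations in ferromagnets, \emph{Commun. Math. Phys.} \textbf{77} (1980) 111.

\bibitem{RU} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}, Cambridge University Press, 2008.

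\bibitem{ACO} D.~Achlioptas and A.~Coja-Oghlan, Algorithmic barriers from phase transitions, \emph{Proc. 49th FOCS} (2008) 793.

\bibitem{CEJKK} A.~Coja-Oghlan, C.~Efthymiou, N.~Jaafari, M.~Kang and T.~Kapetanopoulos, Charting the replica symmetric phase, \emph{Commun. Math. Phys.} \textbf{359} (2018) 603.

\bibitem{CMR} A.~Coja-Oghlan, N.~M\"uller and J.~B.~Ravelomanana, Belief propagation on the random $k$-SAT model, \emph{Ann. Appl. Probab.} \textbf{32} (2022) 3718.

\bibitem{HS} R.~Holley and D.~Stroock, $L_2$ theory for the stochastic Ising model, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{35} (1976) 87.

\end{thebibliography}

\end{document}
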